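\documentclass[11pt]{article}

\usepackage[a4paper, left=3.2cm,top=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cond}{Condition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}

\newcommand{\Ao}{\mathbf{A}}
\newcommand{\Wo}{\mathbf{W}}
\newcommand{\Po}{\mathbf{P}}
\newcommand{\To}{\mathbf{T}}
\newcommand{\Go}{\mathbf{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Hr}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\qreg}{\mathcal{Q}}
\newcommand{\freg}{\mathcal{F}}
\newcommand{\edot}{\,\cdot\,}
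\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{Id}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\mix[1]{\lVert#1\rVert_{[\eps]}}
\newcommand\inner[2]{\langle#1,#2\rangle}

\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Sharp sampling rates for the joint solution of inverse problems with random measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In $\ell^1$ co-regularization, a signal $x_\star$ is reconstructed from compressed measurements of indirect data $\Wo x_\star$ by combining a convex penalty for the signal with an $\ell^1$ penalty for the data. The known error estimates keep the measurement operator fixed. We ask how many random measurements are needed to reach an accuracy $\eps$, and whether joint reconstruction saves any. For the strict model with Gaussian measurements we determine this number with its sharp constant. For wavelet-type bases it is $(2S+o(1))\log d$, where $S$ is the squared norm of the minimal source element and $d$ is the effective dimension of $\Wo$ at level $\eps$. If the singular values of $\Wo$ decay like $k^{-\nu}$ with $\nu>1/2$, the error of the undiscretized method after $m$ measurements is therefore $\exp(-(\nu+o(1))m/(2S))$. Neither penalty alone converges exponentially, and a source condition is necessary for such a rate. For $\nu<1/2$ we identify the limit of the reconstruction at every logarithmic sampling rate. At resolution $N$ the threshold is then $2S(1-2\nu)\log N$, whereas the relaxed model with a fixed parameter needs at least $2S\log N$ measurements.
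\end{abstract}

\section{Introduction}

A basic task of compressed sensing (CS) theory is to count the measurements that a reconstruction method needs. For $\ell^1$ minimization in $\R^N$ with a Gaussian matrix, a fixed $s$-sparse vector is recovered from $(2s+o(1))\log N$ measurements as $N\to\infty$, and not from fewer \cite{DT}. For other convex penalties in finite dimensions, the threshold for exact recovery is given by the Gaussian width of a descent cone \cite{ALMT,CRPW}. In inverse problems, however, $N$ is only a discretization parameter, and one usually asks for a prescribed accuracy rather than exact recovery. One would then like a count in terms of the accuracy and the forward operator, which remains valid for arbitrarily large $N$.

\subsection{Problem formulation}

Let $\Wo\colon\X\to\Hr$ be a forward operator between Hilbert spaces, let $(\phi_\la)_{\la\in\N}$ be an orthonormal basis (ONB) of $\Hr$, and write $h_\la\coloneqq\inner{\phi_\la}{h}$. Following Ebner and Haltmeier \cite{EH}, we want to find $x_\star\in\X$ from compressed measurements of $h_\star=\Wo x_\star$. We take these measurements to be random:
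\begin{equation}\label{eq:problem}
 y^\delta=\Ao\Wo x_\star+z^\delta,\qquad
 \Ao h\coloneqq\frac1{\sqrt m}\Bigl(\sum_{\la\in\N}a_{i\la}h_\la\Bigr)_{i=1}^m .
\end{equation}
Here $\norm{z^\delta}\le\delta$, and the $a_{i\la}$ are independent, for instance standard Gaussian variables or random signs. We set $y_\star\coloneqq\Ao h_\star$. At resolution $N\in\N$ we reconstruct in $\Hr_N\coloneqq\Span\{\phi_1,\dots,\phi_N\}$ and $\X_N\coloneqq\Wo^{-1}(\Hr_N)$. The case $N=\infty$ stands for the undiscretized problem on $\X_\infty\coloneqq\X$.

\subsection{The $\ell^1$ co-regularization models}

Let $\norm{h}_1\coloneqq\sum_\la\abs{h_\la}$, let $\reg$ be a convex penalty on $\X$, and put $\qreg(x)\coloneqq\reg(x)+\norm{\Wo x}_1$. Two joint reconstruction methods were introduced in \cite{EH}.
\begin{enumerate}[label=(\alph*)]
\item \textsc{Strict model:} For $\al>0$, the element $x_\al^\delta\in\X_N$ minimizes
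\begin{equation}\label{eq:strict}
 \mathcal A_{\al,y^\delta}(x)\coloneqq\frac12\norm{\Ao\Wo x-y^\delta}^2+\al\,\qreg(x).
\end{equation}
For $\al=0$ we minimize $\qreg$ under the constraint $\Ao\Wo x=y^\delta$. The solution for $\al=\delta=0$ is denoted by $\hat x$.
\item \textsc{Relaxed model:} A pair in $\X_N\times\Hr_N$ minimizes
\begin{equation}\label{eq:relaxed}
 \mathcal B_{\al,y^\delta}(x,h)\coloneqq\frac12\norm{\Wo x-h}^2+\frac12\norm{\Ao h-y^\delta}^2+\al\bigl(\reg(x)+\norm{h}_1\bigr).
\end{equation}
\end{enumerate}
They are alternatives to the two-step method, which finds $h_\star$ by $\ell^1$ minimization and then inverts $\Wo$. For a fixed bounded $\Ao$ satisfying source and injectivity conditions, \cite{EH} proves error estimates of order $\delta$ for $h_\star$ in the norm and for $x_\star$ in the Bregman distance. We study the dependence on the other variable in \eqref{eq:problem}: \emph{how fast does the error decrease with $m$, and does joint reconstruction need fewer measurements than the two-step method?}

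\subsection{Main results}

The answer involves the squared norm of the minimal source element and the effective dimension \cite{CDV} of the restriction $\Wo_N$ of $\Wo$ to $\X_N$,
\begin{equation}\label{eq:Sd}
 S\coloneqq\inf\{\norm{q}^2\mid\Wo^*q\in\partial\qreg(x_\star)\},\qquad
 d(\eps,N)\coloneqq\tr\bigl(\To(\To+\eps^2)^{-1}\bigr),
\end{equation}
where $\To\coloneqq\Wo_N^*\Wo_N$ and $\inf\emptyset\coloneqq\infty$. For this overview let $\Ao$ be Gaussian and $\reg=\norm{\edot}^2/2$. As in \cite{EH}, let $h_\star$ be sparse and $x_\star\in\ran(\Wo^*)$.

We prove that the number of measurements at which the strict model reaches the accuracy $\eps$ is $(S+o(1))\,w(\eps,N)^2$ as $\eps\to0$ and $N\to\infty$ (Theorems~\ref{thm:upper} and~\ref{thm:converse}). Here $w(\eps,N)$ is a Gaussian width that does not depend on $x_\star$, and no relation between $\eps$ and $N$ is imposed. We always have $w^2\le(2+o(1))\log d$. Equality holds for wavelet-type bases (Assumption~\ref{ass:B}), for which the threshold becomes
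\begin{equation}\label{eq:law}
 m=(2S+o(1))\log d(\eps,N).
\end{equation}
Thus, in the count $2s\log N$, the source element replaces the sparsity and the effective dimension replaces the resolution. For such bases, and singular values of order $k^{-\nu}$, we obtain the following.
\begin{itemize}
\item If $\nu>1/2$ and $N=\infty$, then $m^{-1}\log\norm{\hat x-x_\star}\to-\nu/(2S)$ almost surely. For an arbitrary $x_\star\in\X$, exponential convergence forces $S<\infty$ (Theorem~\ref{thm:exp}). The penalty $\reg$ alone gives at best the rate $m^{-\nu}$, and $\ell^1$ minimization alone breaks down.
\item If $\nu<1/2$ and $m\sim2\beta(1-2\nu)\log N$, then $\hat x$ converges to the minimizer of $\qreg(x)+\sqrt\beta\,\norm{\Wo x-h_\star}$. This holds for every $x_\star\in\X$, and the limit equals $x_\star$ exactly when $\beta\ge S$ (Theorem~\ref{thm:limit}).
\item The relaxed model with a fixed parameter and the two-step method do not profit from the smoothing of $\Wo$. Even for approximate recovery they need at least $2S\log N$ and $2s\log N$ measurements, respectively, to leading order (Theorem~\ref{thm:relaxed}).
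\end{itemize}

The closest sampling result known to us is due to Mota, Deligiannis and Rodrigues \cite{MDR}. It is an upper bound for exact recovery with an $\ell^1$ plus a quadratic penalty, corresponding to $\Wo=\id$ on $\R^N$, and a constant of the form $S$ already appears there. Like the bounds for analysis penalties in \cite{GKM}, it depends on the ambient dimension. Gaussian measurements at infinite resolution were studied in \cite{HKNPU} for the worst case over an ellipsoid, without sparsity. There, too, the behavior changes at $\nu=1/2$. In many finite dimensional problems a sum of penalties cannot improve on the best single penalty in order of magnitude \cite{Oymak}. Our gain concerns the logarithmic factor, which is infinite for $\ell^1$ minimization at $N=\infty$. Weights and truncation are other ways to control this factor \cite{AFST,RW}. Our comparisons refer to the unweighted norm, which is also used in the numerical example of \cite{EH}.

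The upper bound uses the least squares certificate of Fuchs \cite{Fuchs}. The converse uses a version of the quotient property of Wojtaszczyk \cite{Woj}. Properties of this kind, and the idea that many weak coordinates act as an implicit penalty, are central in the theory of minimum norm interpolation; see \cite{CLG,KP}. We need the quotient property with its sharp constant for every $\Wo$. We obtain it from hypercontractivity, whose use for Gaussian maxima we take from \cite{Cha,PTV}. The limit problem in Theorem~\ref{thm:limit} is the exact penalization of Burger and Osher \cite{BO}.

\section{Sufficient sampling rates}

The spaces $\X$ and $\Hr$ are real separable Hilbert spaces. The following is assumed in the whole paper.

\begin{ass}\label{ass:A}\mbox{}
\begin{enumerate}[label=(A.\arabic*),leftmargin=1.2cm]
\item $\Wo\colon\X\to\Hr$ is linear, bounded and injective.
\item\label{A2} $\phi_\la=\Wo\psi_\la$, where $(\psi_\la)_{\la\in\N}$ is a Schauder basis of $\X$.
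\item $\reg\colon\X\to[0,\infty)$ is $\mu$-strongly convex with an $L$-Lipschitz gradient.
\item\label{A4} The $a_{i\la}$ are i.i.d.\ and symmetric, with $\E a_{i\la}^2=1$ and $\E e^{ta_{i\la}}\le e^{t^2/2}$ for $t\in\R$.
\item The value $N=\infty$ is admitted only if $\Wo$ is Hilbert--Schmidt.
\end{enumerate}
\end{ass}

By \ref{A2}, the projections $\Po_nx\coloneqq\sum_{\la\le n}(\Wo x)_\la\psi_\la$ satisfy $\Po_nx\to x$. For fixed $h\in\Hr$ the series in \eqref{eq:problem} converge almost surely. If $\Wo$ is Hilbert--Schmidt, then $\sum_\la a_{i\la}\Wo^*\phi_\la$ converges almost surely in $\X$, so that $\Ao\Wo$ is a bounded operator on $\X$. In all admitted cases \eqref{eq:strict} therefore has a unique minimizer. The same is true for $\al=0$ whenever some feasible point has finite $\qreg$. The letters $c$ and $C$ denote positive constants whose values may change.

\subsection{Auxiliary estimates}

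We first express $S$ in coordinates. Set
\[
 u_\la\coloneqq\inner{\nabla\reg(x_\star)}{\psi_\la},\qquad
 \rho\coloneqq\limsup_{\la\to\infty}\abs{u_\la},\qquad
 I_\la\coloneqq u_\la+\partial\abs{\edot}(h_{\star,\la}).
\]
The point of the interval $I_\la$ closest to zero is
\[
 p_\la\coloneqq\begin{cases}
 u_\la+\sign(h_{\star,\la})&\text{if }h_{\star,\la}\ne0,\\
 \sign(u_\la)(\abs{u_\la}-1)_+&\text{if }h_{\star,\la}=0.
 \end{cases}
\]

\begin{lemma}[Minimal source element]\label{lem:source}
If $\Wo^*q\in\partial\qreg(x_\star)$, then $q_\la\in I_\la$ for all $\la$. Moreover, $S=\sum_\la p_\la^2$, and if $S<\infty$, the infimum in \eqref{eq:Sd} is attained at $p\coloneqq\sum_\la p_\la\phi_\la$.
\end{lemma}

\begin{proof}
The first claim follows by restricting $\qreg$ to the lines $x_\star+\R\psi_\la$. It implies $S\ge\sum_\la p_\la^2$. Now let this sum be finite. For $z=x-x_\star$ and $n\in\N$ we have
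\[
 \inner{\nabla\reg(x_\star)}{\Po_nz}+\sum_{\la\le n}\bigl(\abs{(\Wo x)_\la}-\abs{h_{\star,\la}}\bigr)\ge\sum_{\la\le n}p_\la(\Wo z)_\la .
\]
Let $n\to\infty$. The choice $x=0$ shows $\norm{h_\star}_1<\infty$, and convexity of $\reg$ then gives $\qreg(x)-\qreg(x_\star)\ge\inner{p}{\Wo z}$ for all $x$.
\end{proof}

\begin{remark}\label{rem:source}
By Lemma~\ref{lem:source}, $\rho>1$ implies $S=\infty$. If $\rho<1$, then $S<\infty$ holds exactly when $h_\star$ is sparse, that is, has finitely many nonzero coefficients. Under the conditions of \cite{EH}, $h_\star$ has $s<\infty$ nonzero coefficients and $\nabla\reg(x_\star)=\Wo^*u$ for some $u\in\Hr$. In that case $\rho=0$ and $\abs{\sqrt S-\sqrt s}\le\norm{u}$.
\end{remark}

\begin{definition}[Co-regularization width]
For $\eps>0$ let $\mix{z}\coloneqq\norm{\Wo z}_1+\eps\norm{z}$. For a real sequence $\zeta$ let
\[
 \norm{\zeta}_*\coloneqq\sup\Bigl\{\sum_\la\zeta_\la(\Wo z)_\la\Bigm|z\in\X_N,\ \Wo z\text{ sparse},\ \mix{z}\le1\Bigr\}.
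\]
We set $w(\eps,N)\coloneqq\E\norm{g}_*$, where $g$ has independent standard Gaussian entries.
\end{definition}

Monotone convergence gives $w(\eps,\infty)=\lim_{N}w(\eps,N)$. Testing with multiples of $\psi_1,\dots,\psi_n$ for arbitrary $n$ shows that $w(\eps,N)\to\infty$ as $\eps\to0$ and $N\to\infty$.

\begin{lemma}[Width and effective dimension]\label{lem:width}
Let the $\zeta_\la$ be independent and symmetric with $\E e^{t\zeta_\la}\le e^{t^2/2}$ for all $t\in\R$. Then
\begin{equation}\label{eq:moment}
 \E(\norm{\zeta}_*-t)_+^2\le4\,d(\eps,N)\,e^{-t^2/2}\qquad\text{for all }t\ge0.
\end{equation}
In particular, $w(\eps,N)\le\sqrt{2\log(1+d(\eps,N))}+2$.
\end{lemma}

\begin{proof}
By the min-max principle $d(\eps,N)$ increases with $N$, so we may take $N$ finite. Define $q\in\Hr_N$ by $q_\la\coloneqq\sign(\zeta_\la)(\abs{\zeta_\la}-t)_+$. These coefficients are independent and centered, and
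\[
 \E q_\la^2\le\int_0^\infty4r\,e^{-(t+r)^2/2}\,dr\le4e^{-t^2/2}.
\]
If $\mix{z}\le1$, then $\norm{(\To+\eps^2)^{1/2}z}^2=\norm{\Wo z}^2+\eps^2\norm{z}^2\le1$. Since $\abs{\zeta_\la-q_\la}\le t$, it follows that
\[
 \norm{\zeta}_*\le t+\norm{(\To+\eps^2)^{-1/2}\Wo_N^*q}.
\]
The second moment of the last term is $\sum_{\la\le N}\E q_\la^2\,\norm{(\To+\eps^2)^{-1/2}\Wo_N^*\phi_\la}^2$, which is at most $4e^{-t^2/2}d(\eps,N)$. For the bound on $w$ take $t^2=2\log(1+d)$.
\end{proof}

To treat all distributions at once, we put
\[
 \omega\coloneqq\begin{cases}
 w(\eps,N)&\text{if the $a_{i\la}$ are Gaussian},\\
 \sqrt{2\log(1+d(\eps,N))}&\text{otherwise}.
 \end{cases}
\]
In both cases $\omega\to\infty$ as $\eps\to0$ and $N\to\infty$.

\begin{lemma}[Approximate certificate]\label{lem:cert}
Fix $n\in\N$, $\theta\in(0,1)$ and $b\in\Hr_n$. Let $N\ge n$ and $\omega\ge1$. With probability at least $1-Ce^{-cm}-Ce^{-c\omega^2}$, all $z\in\X_N$ with $\mix{z}<\infty$ satisfy
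\begin{equation}\label{eq:cert}
 \abs{\inner{b}{\Wo z}}\le(1+\theta)^2\norm{b}\Bigl(\norm{\Ao\Wo z}+\frac{\omega}{\sqrt m}\mix{z-\Po_nz}\Bigr).
\end{equation}
The constants depend only on $n$ and $\theta$.
\end{lemma}

\begin{proof}
Assume $\norm{b}=1$ and let $\Ao_n$ be the restriction of $\Ao$ to $\Hr_n$. Each of the $n^2$ entries of $\Ao_n^*\Ao_n-\id$ is an average of $m$ independent centered subexponential variables. By Bernstein's inequality \cite{FR}, the smallest singular value of $\Ao_n$ is at least $1/(1+\theta)$ with probability at least $1-Ce^{-cm}$. We condition on such an $\Ao_n$ and set $v\coloneqq\Ao_n(\Ao_n^*\Ao_n)^{-1}b$. Then $\norm{v}\le1+\theta$ and $\Ao_n^*v=b$.

Let $\zeta_\la\coloneqq\sqrt m\,\inner{v}{\Ao\phi_\la}/\norm{v}$ for $\la>n$, and $\zeta_\la\coloneqq0$ for $\la\le n$. This sequence satisfies the hypotheses of Lemma~\ref{lem:width}. We claim that
\[
 \Prob\bigl(\norm{\zeta}_*>(1+\theta)\omega\bigr)\le16\,\theta^{-2}e^{-\theta^2\omega^2/2}.
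\]
In the non-Gaussian case this is \eqref{eq:moment} with $t=(1+\theta/2)\omega$, combined with Markov's inequality. In the Gaussian case $\E\norm{\zeta}_*\le w$ by Jensen's inequality, and $\norm{\edot}_*$ is $1$-Lipschitz for the $\ell^2$-norm, so the claim follows from Gaussian concentration. Finally,
\[
 \inner{b}{\Wo z}=\inner{v}{\Ao\Wo z}-\inner{v}{\Ao\Wo(z-\Po_nz)},
\]
and the last term has modulus at most $\norm{v}\,m^{-1/2}\norm{\zeta}_*\mix{z-\Po_nz}$. For $N=\infty$, this bound is applied to $\Po_kz$ and passes to the limit $k\to\infty$.
\end{proof}

\subsection{Strict $\ell^1$ co-regularization}

The error estimates require the following condition, which does not involve $\Ao$.

\begin{cond}\label{cond}\mbox{}
\begin{enumerate}[label=(C.\arabic*),leftmargin=1.2cm]
\item $h_\star=\Wo x_\star$ is sparse.
\item $\rho<1$.
\end{enumerate}
\end{cond}

\begin{theorem}[Sufficient number of measurements]\label{thm:upper}
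Let Condition~\ref{cond} hold and let $\beta>S/(1-\rho)^2$. There are $\eps_0,N_0,c,C>0$ with the following property. If $0<\eps\le\eps_0$, $N\ge N_0$ and $m\ge\beta\omega^2$, then with probability at least $1-Ce^{-c\omega^2}$ we have $\norm{\hat x-x_\star}\le\eps/\mu$ and
\begin{align}
 \norm{x_\al^\delta-x_\star}&\le\eps/\mu+C(\delta+\al)/\sqrt\al,\label{eq:ratex}\\
 \norm{\Wo x_\al^\delta-h_\star}&\le C\bigl(\eps^2+(\delta+\al)^2/\al\bigr)\label{eq:rateh}
\end{align}
for all $\al>0$, all $\delta\ge0$ and all $y^\delta$ with $\norm{y^\delta-y_\star}\le\delta$.
\end{theorem}

\begin{proof}
Choose $\rho'>\rho$ and $\theta\in(0,1)$ such that $\tau\coloneqq(1+\theta)^3\sqrt{S/\beta}$ satisfies $\gamma\coloneqq1-\rho'-\tau>0$. Choose $n$ with $h_\star\in\Hr_n$ and $\abs{u_\la}\le\rho'$ for $\la>n$. Then $p\in\Hr_n$. We take $N_0\ge n$ and $\eps_0$ such that $\omega\ge1$, and work on the event that \eqref{eq:cert} holds for $b=p,\phi_1,\dots,\phi_n$. Because $m\ge\beta\omega^2$, this event has the asserted probability.

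Let $x=x_\al^\delta$ and write
\[
 z\coloneqq x-x_\star,\quad z'\coloneqq z-\Po_nz,\quad r\coloneqq\norm{\Ao\Wo z},\quad\Delta\coloneqq\norm{\Wo z'}_1+\eps\norm{z}.
\]
The choices $b=\phi_\la$ give $\norm{\Po_nz}\le C(r+\mix{z'})$. Hence
\[
 \mix{z'}\le\Delta+\eps\norm{\Po_nz}\le\Delta+C\eps(r+\mix{z'}).
\]
If $\eps_0$ is small enough, this implies $\mix{z'}\le(1+\theta)\Delta+r$. Using \eqref{eq:cert} once more, we obtain
\begin{equation}\label{eq:aux}
 \abs{\inner{p}{\Wo z}}\le Cr+\tau\Delta,\qquad\norm{\Wo z}\le C(r+\Delta).
\end{equation}

Next consider $E\coloneqq\inner{\nabla\reg(x)}{z}+\norm{\Wo x}_1-\norm{h_\star}_1$. Strong convexity gives $\inner{\nabla\reg(x)}{z}\ge\mu\norm{z}^2+\sum_\la u_\la(\Wo z)_\la$. We use $p_\la\in I_\la$ for $\la\le n$, and $\abs{u_\la}\le\rho'$ for $\la>n$. With \eqref{eq:aux} and $\tau<1$, this yields
\begin{equation}\label{eq:E}
\begin{aligned}
 E&\ge\mu\norm{z}^2+\inner{p}{\Wo z}+(1-\rho')\norm{\Wo z'}_1\\
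 &\ge\mu\norm{z}^2-\eps\norm{z}+\gamma\norm{\Wo z'}_1-Cr.
\end{aligned}
\end{equation}
For an upper bound we compare the minimizer $x$ with $x-tz$ and let $t\downarrow0$. For $\al=\delta=0$ we get $E\le0$ and $r=0$, so that $\norm{z}\le\eps/\mu$. For $\al>0$ we get
\[
 \al E\le-\inner{\Ao\Wo x-y^\delta}{\Ao\Wo z}\le\delta r-r^2 .
\]
Together with \eqref{eq:E} and Young's inequality this shows
\[
 \frac{r^2}{2\al}+\mu\norm{z}^2-\eps\norm{z}+\gamma\norm{\Wo z'}_1\le\frac{(\delta+C\al)^2}{2\al},
\]
which implies \eqref{eq:ratex}. Since $\mu\norm{z}^2-\eps\norm{z}\ge-\eps^2/(4\mu)$, the terms $r^2/\al$ and $\norm{\Wo z'}_1$ are bounded by the right-hand side of \eqref{eq:rateh}. The same then holds for $r\le r^2/\al+\al$ and, by \eqref{eq:ratex}, for $\eps\norm{z}$. Now \eqref{eq:rateh} follows from \eqref{eq:aux}.
\end{proof}

For $\al\asymp\delta$ and $\eps=\sqrt\delta$ we obtain the orders $\sqrt\delta$ and $\delta$ known from \cite{EH}. Theorem~\ref{thm:upper} shows that $\mathcal O(\log d(\sqrt\delta,N))$ measurements suffice for them.

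\section{Necessary conditions}

We now show that the constant $S$ cannot be lowered, whatever the signal and the parameter choice. From here on the $a_{i\la}$ are standard Gaussian unless stated otherwise.

\subsection{Auxiliary results}

For a compact set $K\subseteq\R^N$ let $w(K)\coloneqq\E\max_{e\in K}\inner{g}{e}$. The unit balls of the $\ell^1$- and $\ell^2$-norm in $\R^N$ are denoted by $B_1$ and $B_2$. We use three classical facts about Gaussian measure.
\begin{enumerate}[label=(G.\arabic*),leftmargin=1.2cm]
\item\label{G1} A $1$-Lipschitz function of $g$ has variance at most one. It exceeds its mean by more than $t>0$ with probability at most $e^{-t^2/2}$.
\item\label{G2} Hypercontractivity \cite{Nelson}: for $t\in(0,1)$ and an independent copy $g'$ of $g$, the operator $U_tf(g)\coloneqq\E_{g'}f(tg+\sqrt{1-t^2}\,g')$ satisfies $\norm{U_tf}_{L^2}\le\norm{f}_{L^{1+t^2}}$.
\item\label{G3} Gordon's inequality \cite{Gordon}: let $X_{v,e}$ and $Y_{v,e}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\E(X_{v,e}-X_{v',e'})^2\le\E(Y_{v,e}-Y_{v',e'})^2$, with equality if $v=v'$. Then $\E\min_v\max_eX_{v,e}\ge\E\min_v\max_eY_{v,e}$.
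\end{enumerate}

The key step is that, inside $B_1$, a large Gaussian width is almost attained on vectors of small Euclidean norm.

\begin{lemma}\label{lem:spread}
Let $K\subseteq B_1$ be nonempty, compact, convex and symmetric.
\begin{enumerate}[label=(\alph*)]
\item\label{slice} For every linear functional $\ell$ we have $w(K\cap\ker\ell)\ge w(K)-2$.
\item\label{flat} For $\theta\in(0,1)$ and $r>0$ we have $w(K\cap rB_2)\ge(1-\theta)w(K)-C$, where $C$ depends only on $\theta$ and $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{slice}: Let $M_\pm(g)$ be the maximum of $\inner{g}{e}$ over all $e\in K$ with $\pm\ell(e)\ge0$, and let $M\coloneqq\max\{M_+,M_-\}$. The functions $M_\pm$ are $1$-Lipschitz, and they have the same mean because $M_-(g)=M_+(-g)$. Thus $\E\abs{M_+-M_-}\le2$ by \ref{G1}. The segment between the two maximizers meets $\ker\ell$. Hence the maximum over $K\cap\ker\ell$ is at least $\min\{M_+,M_-\}=M-\abs{M_+-M_-}$.

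\ref{flat}: Let $e(g)\in K$ be the almost surely unique maximizer of $\inner{g}{\edot}$. Set $t\coloneqq1-\theta/2$ and $f\coloneqq U_te$. By convexity $f(g)\in K$. For $g_t\coloneqq tg+\sqrt{1-t^2}\,g'$ we have $\E(g\mid g_t)=tg_t$, and therefore
\[
 \E\inner{g}{f(g)}=\E\inner{g}{e(g_t)}=t\,w(K).
\]
Put $\gamma\coloneqq(1-t^2)/(1+t^2)$ and define $\tau>0$ by $\tau^\gamma=(\theta r/2)^2$. The numbers $\pi_\la\coloneqq\E\abs{e_\la}$ have sum at most one, so $J\coloneqq\{\la\mid\pi_\la>\tau\}$ has at most $1/\tau$ elements. Since $\abs{e_\la}\le1$, \ref{G2} gives $\E f_\la^2\le\pi_\la^{1+\gamma}$. Consequently $\E\sum_{\la\notin J}f_\la^2\le\tau^\gamma$, and the event $Z\coloneqq\{\sum_{\la\notin J}f_\la^2>r^2\}$ has probability at most $\theta^2/4$.

Let $K_1\coloneqq\{e\in K\mid\sum_{\la\notin J}e_\la^2\le r^2\}$. This set contains zero, and it contains $f(g)$ outside the event $Z$. Using $\inner{g}{f(g)}\le M(g)$ and $\norm{M}_{L^2}\le w(K)+1$, we find
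\[
 w(K_1)\ge t\,w(K)-\E(M\mathbf 1_Z)\ge t\,w(K)-\frac\theta2\bigl(w(K)+1\bigr)\ge(1-\theta)w(K)-1.
\]
Finally, we intersect $K_1$ with the hyperplanes $e_\la=0$ for $\la\in J$. The result lies in $K\cap rB_2$, and by \ref{slice} the width decreases by at most $2/\tau$.
\end{proof}

\begin{lemma}[Sharp quotient property]\label{lem:quot}
For $\beta,\theta>0$ there are $w_0,c>0$, depending only on $\beta$ and $\theta$, with the following property. Let $h\in\Hr$ and $\xi\in\X$ be fixed, and suppose that $w\coloneqq w(\eps,N)\ge w_0$ and $m\le\beta w^2$. Then with probability at least $1-2e^{-cw^2}$ there is $z\in\X_N$ with
\[
 \Ao\Wo z=\Ao h,\qquad\inner{\xi}{z}=0,\qquad\mix{z}\le(1+\theta)\sqrt\beta\,\norm{h}.
\]
\end{lemma}

\begin{proof}
Choose $\vartheta\in(0,1/4)$ with $(1+\vartheta)/(1-4\vartheta)\le1+\theta$ and set $r\coloneqq\vartheta/\sqrt\beta$. Take a finite $n\le N$ with $w(\eps,n)\ge w-1$, identify $\Hr_n$ with $\R^n$, and let
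\[
 K\coloneqq\{\Wo z\mid z\in\X_n,\ \mix{z}\le1,\ \inner{\xi}{z}=0\}\cap rB_2 .
\]
The two parts of Lemma~\ref{lem:spread} give $w(K)\ge(1-\vartheta)(w-3)-C\ge(1-2\vartheta)w$, provided that $w_0$ is large.

Let $\Go\coloneqq\sqrt m\,\Ao$. For unit vectors $v\in\R^m$ and $e\in K$ consider $X_{v,e}\coloneqq\inner{v}{\Go e}$ and $Y_{v,e}\coloneqq\inner{g}{e}+r\inner{\tilde g}{v}$, where $\tilde g\in\R^m$ is standard Gaussian and independent of $g$. Then
\[
 \E(X_{v,e}-X_{v',e'})^2=\norm{e-e'}^2+\inner{e}{e'}\norm{v-v'}^2\le\E(Y_{v,e}-Y_{v',e'})^2,
\]
with equality for $v=v'$. By \ref{G3},
\[
 \E\min_{\norm{v}=1}\max_{e\in K}\inner{v}{\Go e}\ge w(K)-r\sqrt m\ge(1-3\vartheta)w .
\]
The min-max is a $1$-Lipschitz function of the entries of $\Go$. By \ref{G1} it is at least $(1-4\vartheta)w$, except with probability $e^{-\vartheta^2w^2/2}$. In that case the convex set $\Go K$ contains the centered ball of radius $(1-4\vartheta)w$. Again by \ref{G1}, we have $\norm{\Go h}\le(1+\vartheta)\sqrt\beta\,w\norm{h}$, except with probability $e^{-\vartheta^2\beta w^2/2}$. On both events together, $\Go h\in(1+\theta)\sqrt\beta\,\norm{h}\,\Go K$.
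\end{proof}

For sparse $e$ we write $\norm{\edot}_1'(h;e)\coloneqq\sum_\la\max\{\eta e_\la\mid\eta\in\partial\abs{\edot}(h_\la)\}$. This is the one-sided directional derivative of $\norm{\edot}_1$ whenever $\norm{h}_1<\infty$.

\begin{lemma}[Descent direction]\label{lem:descent}
Let $0<\beta<S\le\infty$. There are $n\in\N$, $\theta,r_0>0$ and $z_0\in\X_n$ with $\norm{\Wo z_0}=1$ such that
\begin{equation}\label{eq:descent}
 \inner{\nabla\reg(x)}{z_0}+\norm{\edot}_1'(h;\Wo z_0)<-(1+\theta)\sqrt\beta
\end{equation}
whenever $\norm{x-x_\star}\le r_0$ and $\norm{h-h_\star}\le r_0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:source} we can choose $n$ and $\theta$ with $S_n\coloneqq\sum_{\la\le n}p_\la^2>(1+\theta)^2\beta$. Let $z_0\coloneqq-S_n^{-1/2}\sum_{\la\le n}p_\la\psi_\la$. Every $q\in I_\la$ satisfies $qp_\la\ge p_\la^2$, so at $(x_\star,h_\star)$ the left-hand side of \eqref{eq:descent} equals $-\sqrt{S_n}$. Its first term is continuous in $x$. Its second term cannot increase for $h$ near $h_\star$, because then $\partial\abs{\edot}(h_\la)\subseteq\partial\abs{\edot}(h_{\star,\la})$ for all $\la\le n$.
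\end{proof}

\subsection{Main result}

\begin{theorem}[Necessary number of measurements]\label{thm:converse}
Let $x_\star\in\X$ be arbitrary and let $0<\beta<S\le\infty$. There are $\eps_0,N_0,c>0$ with the following property. If $0<\eps\le\eps_0$, $N\ge N_0$ and $m\le\beta\,w(\eps,N)^2$, then with probability at least $1-2e^{-c\,w(\eps,N)^2}$ every solution $x$ of the strict model, for any data and any $\al\ge0$, satisfies
\[
 \norm{x-x_\star}>\eps/L .
\]
\end{theorem}

\begin{proof}
Take $n,\theta,r_0,z_0$ from Lemma~\ref{lem:descent} and $w_0$ from Lemma~\ref{lem:quot}. Choose $N_0\ge n$ and $\eps_0$ such that $w(\eps,N)\ge w_0$ and $(1+\norm{\Wo})\eps_0/L\le r_0$. With the asserted probability, Lemma~\ref{lem:quot} provides $z_1\in\X_N$ with
\[
 \Ao\Wo(z_0+z_1)=0,\qquad\inner{\nabla\reg(x_\star)}{z_1}=0,\qquad\mix{z_1}\le(1+\theta)\sqrt\beta .
\]
Let $x\in\X_N$ satisfy $\qreg(x)<\infty$ and $\norm{x-x_\star}\le\eps/L$. Then
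\[
 \inner{\nabla\reg(x)}{z_1}=\inner{\nabla\reg(x)-\nabla\reg(x_\star)}{z_1}\le\eps\norm{z_1}.
\]
By \eqref{eq:descent}, the one-sided derivative of $\qreg$ at $x$ in direction $z_0+z_1$ is at most
\[
 \inner{\nabla\reg(x)}{z_0}+\norm{\edot}_1'(\Wo x;\Wo z_0)+\mix{z_1}<0 .
\]
Moving in this direction lowers $\qreg$ and leaves $\Ao\Wo x$ unchanged. Hence $x$ is not a solution of the strict model.
\end{proof}

If $h_\star$ is sparse, $\rho=0$ and $\reg=\norm{\edot}^2/2$, then Theorems~\ref{thm:upper} and~\ref{thm:converse} match. The probability of $\norm{\hat x-x_\star}\le\eps$ passes from nearly zero to nearly one at $m=(S+o(1))\,w(\eps,N)^2$. This holds for every $\Wo$ covered by Assumption~\ref{ass:A}.

\section{Explicit rates}

To evaluate the width we use a norm equivalence, which is standard for wavelets when $\Wo$ is an isomorphism onto a Sobolev space \cite{Meyer}.

\begin{ass}\label{ass:B}
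There are $\sigma_\la>0$ and $c_1,c_2>0$ such that, for all $x\in\X$,
\[
 c_1\sum_\la\sigma_\la^{-2}(\Wo x)_\la^2\le\norm{x}^2\le c_2\sum_\la\sigma_\la^{-2}(\Wo x)_\la^2 .
\]
\end{ass}

Equivalently, $(\sigma_\la\psi_\la)_{\la\in\N}$ is a Riesz basis of $\X$. The $\sigma_\la$ are bounded, and $\Wo$ is Hilbert--Schmidt exactly when they are square summable.

\subsection{Evaluation of the width}

\begin{lemma}\label{lem:eval}
Let Assumption~\ref{ass:B} hold and set $D\coloneqq\sum_{\la\le N}\min\{1,\sigma_\la^2/\eps^2\}$. Then $d(\eps,N)\asymp D$, and $w(\eps,N)^2/(2\log D)\to1$ as $D\to\infty$. Both statements are uniform in $\eps$ and $N$.
\end{lemma}

\begin{proof}
It suffices to treat finite $N$. By the min-max principle, the ordered eigenvalues of $\To$ lie between $1/c_2$ and $1/c_1$ times the ordered values of $\sigma_1^2,\dots,\sigma_N^2$. This gives $d\asymp D$, and Lemma~\ref{lem:width} gives the upper bound for $w$.

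For the lower bound fix $\theta\in(0,1)$. Put $t\coloneqq(1-\theta)\sqrt{2\log D}$ and $V\coloneqq D\,\Prob(\abs{g_1}>t)$, so that $V\to\infty$ as $D\to\infty$. With $b_\la\coloneqq\min\{1,\sigma_\la^2/\eps^2\}$ define
\[
 z\coloneqq\sum_{\la\le N}b_\la\sign(g_\la)\mathbf 1_{\{\abs{g_\la}>t\}}\psi_\la .
\]
Then $\norm{\Wo z}_1$ has mean $V$ and variance at most $V$. Since $\eps^2b_\la^2/\sigma_\la^2\le b_\la$, we also have $\E\,\eps^2\norm{z}^2\le c_2V$. Hence $\norm{\Wo z}_1\ge V/2$ and $\eps\norm{z}\le\theta V/2$ with probability at least $1-C/V$. On this event
\[
 \norm{g}_*\ge t\,\norm{\Wo z}_1/\mix{z}\ge t/(1+\theta).
\]
Taking expectations and letting $D\to\infty$ and then $\theta\to0$ proves the claim.
\end{proof}

Multiplying $\eps$ by a constant changes $\log D$ by a bounded amount. Under Assumption~\ref{ass:B} the factors $\mu$ and $L$ in Theorems~\ref{thm:upper} and~\ref{thm:converse} therefore do not affect the leading order. This proves \eqref{eq:law} for every admissible $\reg$, whenever $h_\star$ is sparse and $\rho=0$.

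\subsection{Strict $\ell^1$ co-regularization}

We begin with Hilbert--Schmidt operators, for which no discretization is needed. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}[Exponential convergence]\label{thm:exp}
Let Assumption~\ref{ass:B} hold with $\sigma_\la\asymp\la^{-\nu}$ and $\nu>1/2$. Let $N=\infty$, and write $\hat x_m$ for the solution $\hat x$ obtained from $m$ measurements. Each of the following holds almost surely.
\begin{enumerate}[label=(\alph*)]
\item\label{expa} For any fixed $x_\star\in\X$, $\ \liminf_{m}m^{-1}\log\norm{\hat x_m-x_\star}\ge-\nu/(2S)$.
\item\label{expb} Under Condition~\ref{cond}, $\ \limsup_{m}m^{-1}\log\norm{\hat x_m-x_\star}\le-\nu(1-\rho)^2/(2S)$. This part holds for all entries satisfying \ref{A4}.
\end{enumerate}
In particular, the limit exists and equals $-\nu/(2S)$ if $h_\star$ is sparse and $\rho=0$. If $\rho\ne1$, then $\hat x_m$ converges exponentially to $x_\star$ if and only if $\ran(\Wo^*)\cap\partial\qreg(x_\star)\ne\emptyset$.
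\end{theorem}

\begin{proof}
Here $D\asymp\eps^{-1/\nu}$ as $\eps\to0$, so Lemma~\ref{lem:eval} gives $\omega^2\sim(2/\nu)\log(1/\eps)$. For $b>0$ and $\eps_m\coloneqq\exp(-\nu m/(2b))$ we thus have $m/\omega^2\to b$.

If $b<S$, we apply Theorem~\ref{thm:converse} with $b<\beta<S$. If $b>S/(1-\rho)^2$ and Condition~\ref{cond} holds, we apply Theorem~\ref{thm:upper} with $S/(1-\rho)^2<\beta<b$. In both cases the failure probabilities are at most $Ce^{-cm}$ for large $m$. By the Borel--Cantelli lemma, the error is eventually larger than $\eps_m/L$ in the first case and at most $\eps_m/\mu$ in the second. Letting $b$ approach the respective bound along a sequence proves \ref{expa} and \ref{expb}. The final equivalence follows with Remark~\ref{rem:source}.
\end{proof}

\begin{remark}[Single penalties]\label{rem:single}
In the setting of Theorem~\ref{thm:exp} with $x_\star\ne0$, both penalties are needed. The columns $\Ao\phi_\la$ are almost surely dense in $\R^m$, so their convex hull is $\R^m$. The infimum of $\norm{h}_1$ over sparse solutions of $\Ao h=y_\star$ is therefore zero, and it is not attained.

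With the penalty $\norm{\edot}^2/2$ alone, every regularized solution $x$ is orthogonal to $\ker(\Ao\Wo)$. Fix $\la$ with $\inner{x_\star}{\psi_\la}\ne0$. The space $\Wo(\X_{4m+1}\cap x_\star^\perp)$ has dimension at least $4m$. With probability at least $1-2e^{-cm}$, the $m$-th singular value of $\Ao$ on this space is at least $1/2$, and $\norm{\Ao\phi_\la}\le2$; see \cite{FR}. Then there is $z\in\X_{4m+1}\cap x_\star^\perp$ with $\Ao\Wo z=\Ao\phi_\la$ and $\norm{\Wo z}\le4$, whence $\norm{z}\le Cm^\nu$. From $\inner{x_\star}{\psi_\la}=\inner{x_\star-x}{\psi_\la-z}$ we conclude $\norm{x-x_\star}\ge c\,m^{-\nu}$.
\end{remark}

If $\Wo$ is not Hilbert--Schmidt, the number of measurements must grow with $N$. In this case we can describe the reconstruction on both sides of the threshold, without any condition on $x_\star$.

\begin{theorem}[Limit of the reconstruction]\label{thm:limit}
Let Assumption~\ref{ass:B} hold with $D_N\coloneqq\sum_{\la\le N}\sigma_\la^2\to\infty$, and let $x_\star\in\X$. Let $N\to\infty$ and $m/(2\log D_N)\to\beta\in(0,\infty)$. Then $\norm{\hat x-x^\beta}\to0$ in probability, where $x^\beta$ is the unique minimizer over $\X$ of
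\[
 \freg(x)\coloneqq\qreg(x)+\sqrt\beta\,\norm{\Wo x-h_\star}.
\]
Moreover, $x^\beta=x_\star$ if and only if $\beta\ge S$.
\end{theorem}

\begin{proof}
For large $N$ we have $m\le N$, so $\hat x$ exists almost surely. For each fixed $\eps>0$ we have $D\asymp D_N$, and Lemma~\ref{lem:eval} gives $m/w(\eps,N)^2\to\beta$. Below, ``with high probability'' means with probability tending to one as $N\to\infty$.

\emph{Step 1: upper bound for $\qreg(\hat x)$.} Fix $n\in\N$ and $\theta,\eps>0$, and put $x\coloneqq\Po_nx^\beta$. We apply Lemma~\ref{lem:quot} to $h=h_\star-\Wo x$, with $(1+\theta)^2\beta$ in place of $\beta$. With high probability there is $z\in\X_N$ with $\Ao\Wo(x+z)=y_\star$ and $\mix{z}\le(1+\theta)^2\sqrt\beta\,\norm{h}$. Therefore
\[
 \qreg(\hat x)\le\reg(x+z)+\norm{\Wo x}_1+(1+\theta)^2\sqrt\beta\,\norm{\Wo x-h_\star}.
\]
We have $\freg(\Po_nx^\beta)\to\freg(x^\beta)$ and $\norm{z}\le C/\eps$. Choosing $n$ large, $\theta$ small and $\eps$ large, we see that for every $\gamma>0$, with high probability,
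\begin{equation}\label{eq:step1}
 \qreg(\hat x)\le\freg(x^\beta)+\gamma .
\end{equation}
In particular, with high probability, $\norm{\Wo\hat x}_1$, $\norm{\hat x}$ and $\sup_n\norm{\hat x-\Po_n\hat x}$ are bounded by a fixed constant.

\emph{Step 2: a deterministic inequality.} Let $h^\beta\coloneqq\Wo x^\beta$ and $\xi\coloneqq\nabla\reg(x^\beta)$. The second summand of $\freg$ is continuous, so the subdifferential sum rule applies. It yields $q\in\Hr$ with
\[
 \Wo^*q\in\partial\qreg(x^\beta),\qquad\norm{q}\le\sqrt\beta,\qquad\inner{q}{h_\star-h^\beta}=\sqrt\beta\,\norm{h_\star-h^\beta}.
\]
These conditions characterize $x^\beta$. Together with Lemma~\ref{lem:source}, this proves the last assertion of the theorem.

Lemma~\ref{lem:source}, applied at $x^\beta$, also gives $q_\la-\inner{\xi}{\psi_\la}\in\partial\abs{\edot}(h^\beta_\la)$. With $q^n\coloneqq\sum_{\la\le n}q_\la\phi_\la$ we obtain, for all $x\in\X$,
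\[
 \inner{\xi}{x^\beta}+\norm{h^\beta}_1=\inner{q}{h^\beta},\qquad
 \inner{\xi}{\Po_nx}+\norm{\Wo\Po_nx}_1\ge\inner{q^n}{\Wo x}.
\]
The first identity implies $\reg(x^\beta)-\inner{\xi}{x^\beta}=\freg(x^\beta)-\inner{q}{h_\star}$. Writing $\hat x'\coloneqq\hat x-\Po_n\hat x$ and using strong convexity of $\reg$, we arrive at
\begin{equation}\label{eq:step2}
\begin{aligned}
 \qreg(\hat x)-\freg(x^\beta)\ge\frac\mu2\norm{\hat x-x^\beta}^2
 &+\bigl[\inner{q^n}{\Wo\hat x-h_\star}+\norm{\Wo\hat x'}_1\bigr]\\
 &+\bigl[\inner{\xi}{\hat x'}-\inner{q-q^n}{h_\star}\bigr].
\end{aligned}
\end{equation}

\emph{Step 3: the two brackets.} Assumption~\ref{ass:B} gives
\[
 \abs{\inner{\xi}{\hat x'}}\le C\norm{\hat x}\Bigl(\sum_{\la>n}\inner{\xi}{\sigma_\la\psi_\la}^2\Bigr)^{1/2},
\]
and the series converges. Thus the second bracket tends to zero as $n\to\infty$, uniformly for bounded $\hat x$.

For the first bracket we fix new parameters $\theta$ and $\eps$ and use Lemma~\ref{lem:cert} with $b=q^n$ and $z=\hat x-\Po_nx_\star$. Here $z-\Po_nz=\hat x'$. Moreover, $\Ao\Wo z=\Ao(h_\star-\Wo\Po_nx_\star)$ has norm at most $2\norm{h_\star-\Wo\Po_nx_\star}$ with high probability. Hence, with high probability,
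\[
 \abs{\inner{q^n}{\Wo\hat x-h_\star}}\le8\sqrt\beta\,\norm{h_\star-\Wo\Po_nx_\star}+(1+\theta)^3\bigl(\norm{\Wo\hat x'}_1+\eps\norm{\hat x'}\bigr).
\]
Choose $n$ large, and $\theta$ and $\eps$ small. By the bounds from Step~1, both brackets are then at least $-\gamma$ with high probability. Now \eqref{eq:step1} and \eqref{eq:step2} give $\mu\norm{\hat x-x^\beta}^2\le6\gamma$.
\end{proof}

For $\sigma_\la\asymp\la^{-\nu}$ with $0\le\nu<1/2$ we have $\log D_N\sim(1-2\nu)\log N$, so the threshold is $2S(1-2\nu)\log N$.

\subsection{Relaxed $\ell^1$ co-regularization}

In the relaxed model the variable $h$ can move without a corresponding change of $x$. This removes the gain from the smoothing of $\Wo$, unless $\al$ is polynomially small in $N$. The next result does not require Assumption~\ref{ass:B} for $\Wo$.

\begin{theorem}[Relaxed and two-step reconstruction]\label{thm:relaxed}
Let $x_\star\in\X$ and $0<\beta<S$. There is $r>0$ with the following property. Let $N\to\infty$, $m\le2\beta\log N$, and $\al_N\in(0,1]$ with $\log(1/\al_N)=o(\log N)$. Then with probability tending to one, every minimizer $(x,h)$ of \eqref{eq:relaxed}, for any data and any $\al\ge\al_N$, satisfies
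\[
 \norm{x-x_\star}+\norm{h-h_\star}>r .
\]
If instead $0<\beta<s$, where $s$ is the number of nonzero coefficients of $h_\star$, the corresponding bound $\norm{h-h_\star}>r$ holds for every $h\in\Hr_N$ that minimizes $\norm{\edot}_1$ for its value of $\Ao h$.
\end{theorem}

\begin{proof}
Fix $\beta<\beta'<S$ and take $\theta,r_0,z_0$ from Lemma~\ref{lem:descent} for $\beta'$. Choose $r\le r_0$ with $(1+\norm{\Wo})r\le1$. We apply Lemmas~\ref{lem:quot} and~\ref{lem:eval} to the identity on $\Hr$ in place of $\Wo$, with $\eps=1/\al_N$. Then $D=N\al_N^2$, so $w^2\sim2\log N$ and $m\le\beta'w^2$ for large $N$. With probability tending to one there is $e\in\Hr_N$ with
\[
 \Ao(\Wo z_0+e)=0,\qquad\norm{e}_1+\norm{e}/\al_N\le(1+\theta)\sqrt{\beta'} .
\]
Suppose that $\norm{x-x_\star}+\norm{h-h_\star}\le r$. Then $\norm{\Wo x-h}\le1$. The one-sided derivative of \eqref{eq:relaxed} in direction $(z_0,\Wo z_0+e)$ is at most
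\[
 \norm{e}+\al\bigl(\inner{\nabla\reg(x)}{z_0}+\norm{\edot}_1'(h;\Wo z_0)+\norm{e}_1\bigr).
\]
By \eqref{eq:descent} this is negative for $\al\ge\al_N$, so $(x,h)$ is not a minimizer.

For the second statement we omit $\reg$ and the coupling term. The proof of Lemma~\ref{lem:descent} applies with $u_\la=0$ and $\sum_\la p_\la^2=s$. The same estimate shows that $\Wo z_0+e\in\ker(\Ao)$ is a descent direction for $\norm{\edot}_1$ at every $h\in\Hr_N$ near $h_\star$.
\end{proof}

\subsection{Examples}

In both examples $(\phi_\la)_{\la\in\N}$ is a periodized ONB of compactly supported $C^2$ wavelets, ordered by their scale $j=j(\la)$. Assumption~\ref{ass:B} follows from the wavelet characterization of Sobolev norms \cite{Meyer}. We assume that $h_\star$ has $s$ nonzero coefficients, where $1\le s<\infty$.

The first example is a periodic version of the numerical differentiation problem in \cite{EH}. Let $\X=\Hr$ consist of the mean-zero functions in $L^2(\R/\mathbb Z)$, let $\Wo$ be the mean-zero primitive, and let $\reg=\norm{\edot}^2/2$. Then $\sigma_\la=2^{-j}\asymp1/\la$ and $x_\star=\Wo^*u$ with $u=-h_\star''$, so $\rho=0$. Theorem~\ref{thm:exp} gives, almost surely,
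\[
 \norm{\hat x_m-x_\star}=\exp\Bigl(-(1+o(1))\frac{m}{2S}\Bigr),\qquad0<S\le\bigl(\sqrt s+\norm{h_\star''}\bigr)^2 .
\]
At noise level $\delta$, Theorem~\ref{thm:upper} recovers $h_\star$ up to $\mathcal O(\delta)$ from $\beta\log(1/\delta)$ Gaussian or random sign measurements, for any $\beta>S$. By Remark~\ref{rem:single}, quadratic Tikhonov regularization with Gaussian measurements has an error of at least $c/m$ with high probability.

For the second example let $\X=\Hr=L^2(\R^2/\mathbb Z^2)$ and $\Wo=(\id-\Delta)^{-1/4}$. This operator smooths by half a derivative, as does the planar Radon transform. Here $\sigma_\la=2^{-j/2}\asymp\la^{-1/4}$. By Theorem~\ref{thm:limit}, the threshold for consistency of the strict model is $S\log N$. By Theorem~\ref{thm:relaxed}, the two-step method needs at least $2s\log N$ measurements. For $\reg=\mu\norm{\edot}^2/2$, Remark~\ref{rem:source} gives $S\to s$ as $\mu\to0$. A small fixed quadratic penalty therefore saves almost half of the measurements as $N\to\infty$.

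\section{Conclusion}

We have determined the number of Gaussian measurements that strict $\ell^1$ co-regularization needs for a prescribed accuracy. For sparse indirect data with $\nabla\reg(x_\star)\in\ran(\Wo^*)$ and wavelet-type bases it is $(2S+o(1))\log d(\eps,N)$. The source element thus fixes the sampling rate, and smoothing by $\Wo$ lowers it. For square summable, polynomially decaying singular values the undiscretized method converges exponentially in $m$, which neither penalty achieves alone. For a fixed parameter, relaxing the constraint $h=\Wo x$ forfeits this gain.

Our results concern one signal at a time, and the lower bounds are proved for Gaussian entries only. In Theorem~\ref{thm:exp} the two exponents differ by the factor $(1-\rho)^2$ when $0<\rho<1$, and the case $\rho=1$ is not decided. Both cases lie outside the hypotheses of \cite{EH}. It would also be of interest to find the counterpart of \eqref{eq:law} for structured measurements and for forward operators whose range is not dense.

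\end{document}
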